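# Phase diagram of the Asakura–Oosawa model and of binary hard spheres in the limit of small size ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the equilibrium phase diagram of two models of depletion in three dimensions, in the limit where the size ratio $q$ tends to zero. They are the Asakura–Oosawa (AO) model and the additive binary hard-sphere mixture. For small $q$ and any fixed density below close packing, we prove that all but a fraction $O(1/\log(1/q))$ of the AO colloids have either no bonds or twelve bonds, uniformly in the strength of the attraction. In this sense there is no equilibrium colloidal liquid. For the hard-sphere mixture with small reservoir volume fraction $\eta$, the same holds with an extra error $O(\eta)$. For both models we also find the limit of the pressure as $q\to0$. It has a first-order transition from pure hard spheres to a close-packed crystal, at $\eta=(q/3)[\log(1/q)+\log\log(1/q)+O(1)]$. We do not prove that the pressure is singular at fixed $q>0$.

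## I. Introduction

Small particles induce an attraction between large ones, whose range is set by the size ratio $q$. Approximate theories and simulations indicate that the liquid phase of the large particles disappears when this range is short [1–4]. For example, Kobayashi *et al.* [5] used a two-level method to locate the liquid–vapour critical point of the AO model for $q\le 2/5$, where it is understood to be metastable with respect to crystallisation. The corresponding question for additive hard spheres goes back to Biben and Hansen [6]. Simulations again find that fluid–fluid demixing is metastable [7,8].

There is also a prediction for $q\to0$. Stell [9] showed that Baxter's sticky-sphere fluid [10] is thermodynamically unstable. His work, and later calculations based on cell models and related approximations [11–14], suggest that the system behaves like pure hard spheres until it collapses into a close-packed crystal. A trial crystal gives a lower bound on the partition function. However, comparing trial states cannot exclude a better one, such as a liquid, a network, or a fluid of clusters. This requires an upper bound that covers every pattern of bonds, including singular patterns whose entropy is anomalously large [15].

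Existing rigorous results concern other regimes. Cluster expansions describe dilute mixtures [16] and dilute gases at low temperature [17]. Liquid–vapour transitions are known in the limit of long-ranged attraction [18], and at finite range for several special interactions [19–21]. We are not aware of an earlier proof of the phase diagram in the short-ranged limit.

In this work we give such a proof. It has two main steps. First, we integrate over the spheres in order of their height along a random direction. This shows that the entropy lost per bond is smallest for twelve-fold coordination, with a definite penalty for each partially bonded sphere. Second, we use convexity to show that boundaries cannot raise the entropy per particle of a large crystal, whatever its stacking sequence. This makes the upper and lower bounds on the pressure agree.

Sec. II defines the models and states the results. Sec. III analyses the entropy cost of bonds, and Sec. IV analyses the entropy of the crystal. Sec. V proves convergence of the pressure, and Sec. VI discusses what remains open. Two technical proofs are given in the appendices.

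## II. Model systems and main results

### A. Fine-grained systems

The large particles are hard spheres of unit diameter, with centres $X=(x_1,\dots,x_N)$ in $[0,L]^3$. Their close-packed density is $\sqrt2$. The small particles have diameter $q$ and activity $z_{\rm S}=6\eta/(\pi q^3)$. They occupy all of space, except that they cannot overlap large particles.

In the AO model the small particles are ideal, and $\eta$ is their reservoir volume fraction. In the binary hard-sphere (BHS) model they cannot overlap each other. In that case we always assume $\eta\le\eta_0=1/(16e)$, and the reservoir volume fraction is $\eta+O(\eta^2)$.

Let $\Pi(X)$ be the probability that no particle of the pure reservoir overlaps the spheres $X$. We remove the one-body term by writing $e^{U(X)}=\Pi(X)/\Pi(\{0\})^N$. The partition functions are

$$
Z_N=\frac1{N!}\int e^{U(X)}\,dX,\qquad \Xi(z)=\sum_N z^NZ_N , \tag{1}
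$$

where integrals over $X$ always exclude overlaps. Thus $z$ is the bare activity of the large particles multiplied by $\Pi(\{0\})$.

The osmotic pressure $p(z)$ is the limit of $L^{-3}\log\Xi(z)$ as $L\to\infty$. Our bounds hold for both the upper and the lower limit. We write $p_0(z)$ for the exact pressure of one-component hard spheres, which corresponds to $U=0$.

### B. Coarse-grained model

For $q\le 2/\sqrt3-1$, the AO model reduces exactly to a pair interaction [4]. That is, $U=U_{\rm AO}=\sum_{i<j}u(h_{ij})$, where $h_{ij}=|x_i-x_j|-1$ is the gap between two spheres, and

$$
u(h)=\frac{\eta\,(q-h)^2(3+2q+h)}{2q^3}\quad(0\le h\le q),\qquad u(h)=0\quad(h>q).
$$

We define the well depth $B$, the inverse bond width $\kappa$, and a binding parameter $\theta$ by

$$
B=\frac{\eta(3+2q)}{2q},\qquad \kappa=\max\Big\{\frac{3\eta(2+q)}{2q^2},\frac1q\Big\},\qquad \theta=6B-3\log\kappa . \tag{2}
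$$

Here $B=u(0)$. The first entry in the maximum is $-u'(0)$, which is at most $2B/q$. Since $u$ is convex, it lies between its tangent at zero and its chord. Hence

$$
B-\kappa h\le u(h)\le B+\tfrac12-\tfrac12\kappa h\qquad(0\le h\le q). \tag{3}
$$

The BHS model has many-body interactions. We show in Appendix A that

$$
|U-U_{\rm AO}|\le C\mathcal E N,\qquad \mathcal E=\begin{cases}0&\text{(AO)},\\ \eta^2/q&\text{(BHS)}.\end{cases} \tag{4}
$$

Throughout, $C$ and $c$ denote positive constants that do not depend on $q$, $\eta$ or $L$.

### C. Observable quantities

Two spheres are *bonded* if their gap is at most $q$. Let $d_i$ be the number of bonds of sphere $i$. For small $q$ one has $d_i\le12$ (Sec. III B). A sphere is *free* if $d_i=0$, and it is a *defect* if $1\le d_i\le11$. We write $N_0$, $N_{\rm def}$ and $N_{12}$ for the numbers of free, defect and twelve-bonded spheres. In a colloidal liquid, a gel or a fluid of small clusters, a finite fraction of the spheres would be defects.

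### D. Results

Write $\theta_\pm=\max(\pm\theta,0)$ and $\Gamma=B+\log(1/q)$.

**Theorem 1 (absence of a liquid).** *For each $\rho\in(0,\sqrt2)$ there are constants $q_0>0$ and $C_\rho$ with the following property. Let $q\le q_0$ and $\eta>0$, with $\eta\le\eta_0$ in the BHS model. Let $N=\lfloor\rho L^3\rfloor$, with $L$ sufficiently large. Then, with equilibrium probability at least $1-e^{-N}$,*

$$
\Gamma N_{\rm def}+\theta_+N_0+\theta_-N_{12}\le C_\rho(1+\mathcal E)N. \tag{5}
$$

The fraction of defects is therefore at most $C_\rho/\log(1/q)$ in the AO model, for every $\eta$. In the BHS model it is at most $C_\rho[\eta+1/\log(1/q)]$. Lemma 3 below shows that, away from defects, the twelve-bonded spheres form close-packed crystals.

**Theorem 2 (limiting equation of state).** *There is a finite constant $s_*\le\frac12\log2$, defined in (12), such that the following holds in both models. If $q\to0$ and $\theta\to t\in\mathbb R$, then for every $z>0$*

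$$
p(z)\to\max\big\{\,p_0(z),\ \sqrt2\,(\log z+t+s_*)\,\big\}. \tag{6}
$$

By (2), the condition $\theta\to t$ is equivalent to

$$
\eta=\frac q3\Big[\log\frac1q+\log\log\frac1q+\frac t3+o(1)\Big]. \tag{7}
$$

The two branches of (6) cross at $t_c(z)=p_0(z)/\sqrt2-\log z-s_*$. Since $\log\Xi$ is convex in $\log z$, the mean density converges to $\sqrt2$ for $t>t_c(z)$. For $t<t_c(z)$ it converges to the hard-sphere density $zp_0'(z)$, wherever this derivative exists.

The jump is non-zero at every $z$. Indeed, the slopes of $p_0$ with respect to $\log z$ are at most $\sqrt2$ [22] and are strictly increasing [23]. The Legendre transform of (6) is the convex hull of the hard-sphere free energy and a single point at close packing. So the only singularities of (6) are this jump and any that belong to pure hard spheres.

To compare with the critical point, note that $u$ reduces the second virial coefficient by a fraction $3\int_0^q(e^u-1)(1+h)^2dh$. For large $B$, (3) shows that this fraction is of order

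$$
e^B/\kappa=e^{\theta/6}\kappa^{-1/2}.
$$

It therefore tends to zero at the transition (7). Simulations place the liquid–vapour critical point where the fraction is about $2.2$ [24]. Any fixed positive value requires $B\ge\log\kappa-O(1)$, so $\eta$ is asymptotically at least twice the value (7), and $\theta\ge c\Gamma$. At such parameters, Theorem 1 shows that all but a fraction $O((1+\mathcal E)/\Gamma)$ of the spheres have twelve bonds. For small $q$ (and small $\eta$ in the BHS model), a critical fluid observed there cannot be the equilibrium state.

## III. The entropy cost of bonds

### A. Outline

A sphere in a close-packed crystal accounts for six bonds and is confined to a volume of order $\kappa^{-3}$. This is a cost of $\kappa^{-1/2}$ per bond. We show that every other pattern costs more, by a factor $\kappa^{-c}$ per defect.

### B. Geometry of one coordination shell

A *kissing configuration* is a set of unit vectors whose mutual angles are at least $60^\circ$. We use two known facts.

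* **(K1)** A kissing configuration has at most twelve points [25].
* **(K2)** A closed hemisphere contains at most nine of these points [26]. If it contains nine, then six of them form a regular hexagon on its boundary [27,28]. Hence an open hemisphere contains at most eight.

Let $v_1,\dots,v_d$ be the unit vectors from a sphere to its bonded neighbours. As $q\to0$, every limit of such sets is a kissing configuration. Hence $d\le12$ for small $q$.

Given a unit vector $n$, call neighbour $j$ *lower* if $v_j\cdot n<0$. Let $k(n)$ be the number of lower neighbours. Given $\gamma\ge0$, we define an exponent $\alpha(n)$ as follows:

* $\alpha=3$ if three lower neighbours satisfy $|\det(v_j,v_{j'},v_{j''})|>\gamma$;
* otherwise, $\alpha=k$ for $k\le2$ and $\alpha=5/2$ for $k\ge3$.

An overbar denotes the uniform average over $n$.

**Lemma 1.** *There are $\gamma,c>0$ such that, for all sufficiently small $q$:*

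*(a) if $d=12$ then $\alpha(n)=3$ for every $n$;*

*(b) if $1\le d\le11$ then $\bar\alpha\ge d/4+c$.*

*Proof.* It is enough to treat kissing configurations with $\gamma=0$, and to prove $\bar\alpha>d/4$ in (b). To see this, take a convergent sequence of counterexamples with $q,\gamma,c\to0$. The strict inequalities that define $\alpha$ for the limit also hold far along the sequence. This gives a contradiction, directly in (a) and by Fatou's lemma in (b).

If the lower vectors span only a plane, they lie on an open half of a great circle, so there are at most three of them. Hence $\alpha\ge r(k)$, where

$$
r(0)=0,\quad r(1)=1,\quad r(2)=2,\quad r(3)=\tfrac52,\quad r(k)=3\ \ (k\ge4).
$$

Suppose $d=12$. Then (K2) gives $k\ge3$, and only $k=3$ needs attention. In that case the equator carries a regular hexagon. A lower vector at angle $\psi$ from $-n$ is within $30^\circ$ in longitude of a vertex of this hexagon. Hence $\sin\psi\cos30^\circ\le\frac12$, which gives $\psi<36^\circ$. The three lower vectors are then within $72^\circ$ of each other. If they were coplanar they would span at least $120^\circ$. This proves (a).

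For (b), note that $k(-n)=d-k(n)$ for almost every $n$, and that both numbers are at most eight. Therefore

$$
2\bar\alpha-d/2\ge\overline{g(k)},\qquad g(k)=r(k)+r(d-k)-d/2 .
$$

If $d\le6$ then $g\ge r(d)-d/2\ge0$, because $r$ is concave. If $d=10$ or $11$ then $g\ge0$ for $d-8\le k\le8$. In all these cases $g(\lfloor d/2\rfloor)>0$. Along a generic path from $n$ to $-n$, the number $k$ changes by at most one at a time. So it equals $\lfloor d/2\rfloor$ on a non-empty open set, and $\bar g>0$.

For the remaining cases, put $\xi=|k-d/2|$. The possible values are:

| $d$ | $\xi$ | $g$ |
|---|---|---|
| 7 | $\frac12,\frac32,\frac52,\frac72$ | $2,\frac32,\frac12,-\frac12$ |
| 8 | $0,1,2,3,4$ | $2,\frac32,1,0,-1$ |
| 9 | $\frac12,\frac32,\frac52,\frac72$ | $\frac32,1,\frac12,-\frac12$ |

Every entry obeys $g\ge\frac54-\frac17\xi^2$. Also, $2\xi=|\sum_j\operatorname{sgn}(v_j\cdot n)|$. For two vectors at angle $\psi\ge\pi/3$, the product of their signs has average $1-2\psi/\pi\le\frac13$. Thus $\overline{\xi^2}\le d(d+2)/12\le33/4$, and $\bar g\ge1/14$. ∎

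### C. Integration over positions

Fix $n$. We assign *parents* to each sphere. If $\alpha=3$, they are three lower neighbours that satisfy the determinant condition. Otherwise they are any $\min(k,3)$ lower neighbours.

**Lemma 2.** *Let $q$ be small. Fix $\alpha$ and non-overlapping positions of the parents. Integrate $x$ over those points of a cube of side $\frac12$ that are bonded to the parents, and that satisfy the determinant condition if $\alpha=3$. Then*

$$
\int\prod_{\rm parents}e^{-\kappa h/4}\,dx\le C\kappa^{-\alpha}.
$$

*Proof.* We show that the set where all these gaps are at most $\delta\le q$ has volume at most $C\delta^\alpha$. The integral is then at most $C\sum_{j\ge1}e^{-(j-1)/4}(j/\kappa)^\alpha$, as required. The cases $\alpha=0,1$ are immediate.

Two parents span a line. Three parents span a plane, and their triangle is uniformly non-degenerate, since they are at least unit distance apart and lie close to a unit sphere. Differences of the squared distances from $x$ to the parents are affine functions of $x$. They confine the projection of $x$ on the line or plane to a set of diameter $C\delta$. If $\zeta$ is the distance of $x$ from the line or plane, then $\zeta^2$ lies in an interval of length $C\delta$.

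For a line, this leaves an annulus of area $C\delta$. For a plane, it leaves a set of values of $\zeta$ of length $C\delta^{1/2}$. The determinant condition implies $\zeta\ge c$, which improves this length to $C\delta$. ∎

From (2), $e^{Bd/2}=e^{\theta d/12}\kappa^{d/4}$. Lemma 1 and Jensen's inequality now give

$$
e^{U_{\rm AO}}\le\kappa^{-cN_{\rm def}}\int dn\ \prod_i e^{\theta d_i/12}\kappa^{\alpha_i(n)}\prod_{\text{bonds }b}e^{u(h_b)-B}, \tag{8}
$$

where $dn$ is normalised.

To integrate (8), cover the box by $n_{\rm cell}=\lceil2L\rceil^3$ *cells* of side $\frac12$. Each cell holds at most one centre. For fixed $n$, specify the occupied cells, and for each one specify the exponent and the cells of the parents. There are at most $\binom{n_{\rm cell}}NC^N$ choices.

Parents are strictly lower than their children, so the parent relation has no cycles. We can therefore repeatedly integrate out a sphere that has no remaining children, using Lemma 2. Each bond is used at most once. The result is

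$$
\frac1{N!}\int\prod_i\kappa^{\alpha_i(n)}\prod_be^{-\kappa h_b/4}\,dX\le\binom{n_{\rm cell}}NC^N. \tag{9}
$$

### D. Proof of Theorem 1

Since $6B\le\theta_++3\log\kappa$ and $\kappa\ge1/q$, there is a constant $c_1>0$ with $c\log\kappa+\theta_+/12\ge c_1\Gamma$. Let $G=c_1\Gamma N_{\rm def}+\theta_+N_0+\theta_-N_{12}$. Considering each sphere separately shows that

$$
\kappa^{-cN_{\rm def}}\prod_ie^{\theta d_i/12}\le e^{N\theta_+-G}.
$$

Together with (3), (4), (8) and (9), this yields

$$
Z_N\langle e^G\rangle\le(C/\rho)^Ne^{N\theta_++C\mathcal EN}. \tag{10}
$$

We bound $Z_N$ below using two trial states, noting that $u\ge0$. First, confine the spheres to small balls around the sites of an fcc lattice whose density is strictly between $\rho$ and $\sqrt2$. This gives $Z_N\ge c_\rho^Ne^{-C\mathcal EN}$, with $c_\rho>0$ depending only on $\rho$.

Second, take a compact piece of an fcc lattice with spacing $1+1/(2\kappa)$, which fits in the box for $q\le q_0$. Confine the spheres to balls of radius $1/(4\kappa)$ around its sites. There are $6N-O(N^{2/3})$ bonds, each with $u\ge B-1$. Hence $Z_N\ge c^Ne^{N\theta-C\mathcal EN}$ for large $L$.

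Dividing (10) by the larger of these bounds gives $\log\langle e^G\rangle\le C_\rho'(1+\mathcal E)N$. Markov's inequality proves (5). ∎

This proof uses only (3), (4) and $u\ge0$. So it also covers a square well of depth $B$ and width $q$, with $\kappa=1/q$.

## IV. The entropy of the crystal

### A. Barlow packings

A *Barlow packing* is a close-packed stack of triangular layers, with any stacking sequence. We denote its sites by $a_i$, and call a pair of sites at unit distance a *contact*. Other pairs are at least $\sqrt2$ apart, and every point of space is within $1/\sqrt2$ of a site. The layer spacing is $\sqrt{2/3}$, and the sites project onto a triangular lattice of spacing $1/\sqrt3$. Hence all squared distances between sites lie in $\frac13\mathbb Z$.

Hales [29] and Böröczky and Szabó [30] proved that any non-empty packing of equal spheres in $\mathbb R^3$, in which every sphere touches twelve others, is a Barlow packing.

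**Lemma 3.** *For every $r,\delta>0$ there is an $r'$ such that the following holds for sufficiently small $q$. Suppose a sphere has a bond, and there is no defect within distance $r'$ of it. Then, within distance $r$ of this sphere, the centres correspond one-to-one with the sites of a Barlow packing, up to displacements of size $\delta$. Under this correspondence the bonds are exactly the contacts.*

*Proof.* Take counterexamples with $q\to0$ and $r'\to\infty$, centred at the origin. Along a subsequence, the bonded spheres converge locally to a packing in which each sphere touches twelve others. This is a Barlow packing, and it leaves no room for free spheres. Bonds converge to contacts, and there are twelve of each at every site. So the conclusion holds far along the subsequence, which is a contradiction. ∎

The contacts are the edges of a face-to-face tiling of space by regular tetrahedra and octahedra. Both tiles are infinitesimally rigid. By the inverse function theorem there is a constant $\delta_0>0$ with the following property. If the vertices of a tile move by at most $\delta_0$, and its edge lengths change by at most $\epsilon$, then it is within $C\epsilon$ of a rigidly moved tile.

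Two tiles that share a face then have rigid motions that agree to within $C\epsilon$ near that face. Any two tiles that meet a cube of side $\ell$ are joined by a chain of at most $C\ell$ such tiles. Along the chain, the rotations differ by at most $C\ell\epsilon$. This gives the following estimate.

**(R)** *If the above hypotheses hold for all tiles that meet a cube of side $\ell$, then the displacements of their vertices are within $C\ell^2\epsilon$ of a single rigid motion. This motion can be fitted to any one of the tiles.*

The same argument gives a linear version of (R), for infinitesimal rigid motions and linearised edge lengths. It holds for displacements of any size.

### B. Linearised model

Write $x_i=a_i+w_i/\kappa$. For a contact $b=\{i,j\}$, define its elongation $y_b$ and weight $\phi(y_b)$ by

$$
y_b(w)=(w_i-w_j)\cdot(a_i-a_j),\qquad\phi(y)=e^{-y}\,1_{\{y\ge0\}}.
$$

This is the linearisation of Salsburg and Wood [31]. Adding an infinitesimal rigid motion to $w$ leaves every $y_b$ unchanged. The dilation $w_i\to w_i+\delta a_i$ increases every $y_b$ by $\delta$.

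For a finite set $D$ of sites, let

$$
M(D)=\sup\int\prod_{b\cap D\ne\emptyset}\phi(y_b)\prod_{i\in D}dw_i,
$$

where the supremum is over the values of $w$ outside $D$.

Each site has three contacts with the layer below, whose directions have determinant $1/\sqrt2$. Keep only these factors and integrate from the top layer downwards. For any boundary values, one finds

$$
\int\prod\phi\le(\sqrt2)^{|D|},\qquad\int\prod\phi^{1/2}\le(8\sqrt2)^{|D|}. \tag{11}
$$

Restricting to $|w_i-a_i|\le\frac12$ shows that $M(D)\ge c^{|D|}$.

An *$\ell$-block* is a set of sites of some Barlow packing that lies in a cube of side $\ell$, and that contains all sites in the concentric cube of side $\ell-12$. The cube may have any orientation. An $\ell$-block has $\sqrt2\ell^3+O(\ell^2)$ sites. We define

$$
s_*=\limsup_{\ell\to\infty}\ \sup_{\ell\text{-blocks }D}\frac{\log M(D)}{|D|}. \tag{12}
$$

By the bounds above, $s_*$ is finite and at most $\frac12\log2$.

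### C. Periodic boundary values

Definition (12) allows arbitrary boundary values, which is what the upper bound on the pressure will need. For the lower bound, we must show that a crystal which fills space can attain the same entropy.

Choose one site $o_j$ in each layer $j$, so that $o_j$ touches $o_{j+1}$. Let $\tau_1,\tau_2$ be unit lattice vectors of the layers, at angle $60^\circ$. Label the site $o_j+i_1\tau_1+i_2\tau_2$ by $(i_1,i_2,j)\in\mathbb Z^3$. The $o_j$ can be chosen so that $o_{j+1}-o_j$ has horizontal part $\pm(\tau_1+\tau_2)/3$. Then a contact changes each index by at most one, and the three unit index steps $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are contacts.

For an index cube $P=x+\{0,\dots,\lambda\}^3$, define a function of the values of $w$ on its boundary $\partial P$:

$$
\Psi_P(w)=\log\int\prod_{b\subset P}\phi(y_b)\prod_{i\in P\setminus\partial P}dw_i .
$$

**Lemma 4.** *For every $\epsilon>0$ there are arbitrarily large $\lambda$ for which the following exist: a Barlow packing, an index cube $P$ of side $\lambda$, boundary values $\bar w$, and vectors $g_1,g_2,g_3$, such that*

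$$
\Psi_P(\bar w)\ge(s_*-\epsilon)\lambda^3,\qquad|\bar w(x+\lambda\mathbf e_j)-\bar w(x)-g_j|\le2\lambda^{-2}. \tag{13}
$$

*The second inequality holds whenever $x$ and $x+\lambda\mathbf e_j$ both belong to $P$.*

The proof is in Appendix B. It averages a nearly optimal displacement field over translations parallel to the layers, which preserve every stacking sequence.

## V. Convergence of the pressure

We now prove Theorem 2. By (7), $\mathcal E\to0$. The density is bounded, so (4) shows that it is enough to treat the AO model. Also $B\to\infty$, so that $\kappa=-u'(0)$ and $\kappa q\to\infty$. In this section, constants may depend on $z$ and $t$.

### A. Lower bound

Since $u\ge0$, one has $p\ge p_0$.

For the other branch, take $P$ from Lemma 4, with $\lambda\ge24$, and label it as $\{0,\dots,\lambda\}^3$. Repeat its stacking sequence periodically. The translates $P+\lambda\nu$, with $\nu\in\mathbb Z^3$, then cover all contacts of the resulting packing. On their boundaries define

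$$
\tilde w(x+\lambda\nu)=\bar w(x)+\textstyle\sum_j\nu_jg_j,\qquad x\in\partial P\cap\{0,\dots,\lambda-1\}^3.
$$

By (13), on the whole boundary of each translate, $\tilde w$ is within $6\lambda^{-2}$ of $\bar w+\sum_j\nu_jg_j$.

Set $\delta=1/\lambda$. On boundary sites, let $w_i$ range over the ball of radius $\delta/4$ around $\tilde w_i+\delta a_i$. Inside each translate, put $w_i=w_i'+\sum_j\nu_jg_j+\delta a_i$. Here the $w'_i$ are the integration variables in $\Psi_P(\bar w)$, restricted to a bounded set that carries half of that integral.

Each elongation then exceeds its value in $\Psi_P(\bar w)$ by an amount between $0$ and $2\delta$. There are at most $3\lambda^2$ boundary sites per translate. Since $\phi\le1$, counting a contact in several translates only lowers the product of weights. So each translate contributes at least

$$
\tfrac12e^{\Psi_P(\bar w)-C\delta\lambda^3}(c\delta^3)^{3\lambda^2}\ge\exp[(s_*-\epsilon)\lambda^3-C\lambda^2\log\lambda] \tag{14}
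$$

to the integral of $\prod_b\phi(y_b)$.

Now set $x_i=a_i+w_i/\kappa$, and let $q\to0$ with $P$ fixed. The differences of $w$ across contacts are bounded, uniformly in $q$ and $L$. Thus all distances change by a factor $1+O(1/\kappa)$, and spheres that are not in contact cannot overlap. For contacts,

$$
0\le y_b\le\kappa h_b\le y_b+O(1/\kappa).
$$

Hence the contacts are bonds, and (3) gives $u(h_b)\ge B-y_b-O(1/\kappa)$. Each sphere stays within $O(1/\kappa)$ of its own fixed point, so different values of $w$ give different unlabelled configurations.

Fill the box with complete translates. Up to surface terms, the density is $\sqrt2+O(1/\kappa)$. Each sphere supplies a factor $ze^{6B}\kappa^{-3}=ze^\theta$, in addition to (14). Taking $L\to\infty$, then $q\to0$, then $\lambda\to\infty$ and $\epsilon\to0$, we obtain

$$
\liminf p\ge\sqrt2(\log z+t+s_*).
$$

### B. Upper bound

Fix $\epsilon>0$. We choose a large integer $\ell$, and then take $q$ small, depending on $\ell$. The constants $C$ do not depend on $\ell$. Since $\Xi$ increases with $L$, we may assume that $L$ is a multiple of $\ell$.

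Let $r'$ be given by Lemma 3, with $r=3\ell$ and $\delta=\delta_0$. Call a bond *stretched* if $\kappa h>\ell^4$. Divide the box into cubes $Q$ of side $\ell$, of three types:

* $Q$ is *fluid* if all spheres in it are free.
* $Q$ is *crystalline* if it is not fluid, there is no defect within distance $r'$ of it, and no stretched bond has an end within distance $5$ of it.
* Otherwise $Q$ is *bad*.

By Lemma 3 and (R), the centres in a crystalline cube are within $C\ell^6/\kappa$ of the sites of a Barlow packing. The *core* of such a cube is the concentric cube of side $\ell-10$. The *skeleton* consists of all spheres that lie neither in a fluid cube nor in a core.

We insert (8) into $\Xi$, and fix $n$ and the types of all cubes. We first integrate over the fluid cubes and the cores, with the skeleton held fixed.

*Fluid cubes.* Each sphere has weight $z$. After dropping the constraints from other cubes, a fluid cube contributes at most $e^{(p_0+\epsilon)\ell^3}$, for large $\ell$.

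*Cores.* Each sphere has weight $ze^\theta\kappa^3$. We also include the factors $e^{u-B}$ of all bonds that have an end in the core.

To fix a reference packing, specify three mutually bonded skeleton spheres of $Q$ that belong to one layer, and the stacking sequence of the layers that meet $Q$. Attach the packing to this triangle by matching one vertex, the direction of one edge, and the plane. All displacements in $Q$ then obey $|w_i|\le C\ell^7$. Next specify the set $D$ of sites occupied by the core. This is an $\ell$-block, and it is ambiguous only within unit distance of the boundary of the core. Altogether there are at most $e^{C\ell^2}$ choices.

At fixed $\ell$ we have $\kappa h_b=y_b+o(1)$, uniformly. Since $u''\le CB/q^2$ and $\kappa h_b\le\ell^4$, we also have $u(h_b)-B=-\kappa h_b+O(\ell^8/B)$. So for some $\delta=o(1)$, each bond factor is at most $(1+o(1))\phi(y_b+\delta)$. A dilation removes the shift $\delta$. The integral for each choice is therefore at most $(1+o(1))(ze^\theta)^{|D|}M(D)$. By (12), each core contributes at most

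$$
\exp\{[\sqrt2(\log z+t+s_*)+\epsilon]\ell^3\}.
$$

*Skeleton.* Each sphere has weight at most $C\kappa^{\alpha_i(n)}$, and each bond within the skeleton has weight at most $Ce^{-\kappa h/2}$. If all lower neighbours of a sphere are in the skeleton, we assign parents and apply Lemma 2 as before. This uses a factor $e^{-\kappa h/4}$ from each bond to a parent.

Otherwise the sphere, at position $x$, has a lower neighbour in the core of some cube $Q$, and it has $\alpha=3$. We must confine it without using the core. Take a lowest sphere of that core, and let $b_0$ be the centre of one of its lower neighbours. By Lemma 1(a), $b_0$ has lower neighbours $b_1,b_2,b_3$ that satisfy the determinant condition. These four spheres lie in $Q$ and are lower than the entire core. So they belong to the skeleton and are lower than $x$. We use them as the parents of $x$.

Each $|x-b_j|^2$ is within $C\ell^7/\kappa$ of $\frac13\mathbb Z$. The three differences $|x-b_j|^2-|x-b_0|^2$ are affine functions of $x$, with bounded gradients and Jacobian at least $8\gamma$. Within one cell, they confine $x$ to a volume $C\ell^{21}\kappa^{-3}$. This cancels the factor $\kappa^3$.

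We now sum over occupied cells, exponents and parents, and integrate as in (9). A crystalline cube has at most $C\ell^2$ cells outside its core. The skeleton therefore contributes at most $e^{C\ell^2\log\ell}$ per crystalline cube, and $e^{C\ell^3}$ per bad cube.

*Bad cubes.* We have not yet used the factor $\kappa^{-c}$ for each defect, or the remaining factor $e^{-\kappa h/4}$ for each skeleton bond. Every stretched bond lies within the skeleton and affects at most eight cubes. A defect affects a number of cubes that is bounded in terms of $\ell$. For small $q$, the unused factors therefore amount to at most $e^{-\ell^4/32}$ per bad cube. For large $\ell$, each bad cube contributes at most $e^{C\ell^3-\ell^4/32}\le1$.

Finally, there are $3^{(L/\ell)^3}$ assignments of types, and $p_0\ge0$. Hence

$$
\limsup p\le\max\{p_0,\sqrt2(\log z+t+s_*)\}+\epsilon+C\ell^{-1}\log\ell .
$$

Taking $\ell\to\infty$ and $\epsilon\to0$ completes the proof of Theorem 2. ∎

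## VI. Conclusion

We have proved the predicted phase diagram of the AO model, and of binary hard spheres with dilute depletants, in the limit $q\to0$. Partially bonded spheres are rare throughout this regime. Close-packed crystals become stable while the attraction is still too weak to affect the second virial coefficient. No assumption about the phases of one-component hard spheres was needed.

Three questions remain open. First, Theorem 2 is a limit theorem, like that of Lebowitz and Penrose [18]. A proof that the pressure is singular at fixed $q$ would need control of interfaces on arbitrarily large scales. Second, our constants come from compactness arguments, so the results cannot be applied to the particular size ratios simulated in Ref. [5]. Third, we have not evaluated $s_*$, or identified the stacking sequence that attains it.

## Appendix A: Coarse-graining error for hard-sphere depletants

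We prove (4). Let $v=4\pi q^3/3$, so that $z_{\rm S}v=8\eta$. The Mayer expansion for the small spheres converges absolutely when $z_{\rm S}v<1/e$. Its connected function $\varphi^T(r_1,\dots,r_j)$ is bounded in modulus by the number of spanning trees of the overlap graph [32,33].

Let $H(r_1,\dots,r_j)$ be the number of large spheres that overlap at least one of these $j$ small spheres. The expansion gives

$$
\log\Pi(X)=-\sum_{j\ge1}\frac{z_{\rm S}^j}{j!}\int\varphi^T\,1_{\{H\ge1\}}\,dr,\qquad U(X)=\sum_{j\ge1}\frac{z_{\rm S}^j}{j!}\int\varphi^T\,(H-1)_+\,dr .
$$

The term $j=1$ in $U$ is $U_{\rm AO}$.

For $j\ge2$, bound $(H-1)_+$ by the number of pairs of large spheres that are both overlapped. A connected cluster of centres has diameter at most $(j-1)q$. So $r_1$ lies within $\frac12+jq$ of both centres of such a pair. These centres are at least unit distance apart, so $r_1$ lies in a lens of volume at most $C(jq)^2(1+jq)$. The lens is non-empty for at most $CN(1+jq)^3$ pairs.

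Integrating the other positions along the $j^{j-2}$ trees gives

$$
|U-U_{\rm AO}|\le CNz_{\rm S}q^2\sum_{j\ge2}\frac{j^{j-2}}{j!}(8\eta)^{j-1}j^6\le CN\eta^2/q,
$$

where we used $8e\eta\le\frac12$.

## Appendix B: Proof of Lemma 4

Take $\ell\to\infty$ along a sequence for which there are $\ell$-blocks $D$, and boundary values, such that the integral $I$ in the definition of $M(D)$ obeys $\log I\ge(s_*-\epsilon/2)|D|$. Set

$$
\lambda=\lfloor\ell^{1/40}\rfloor,\qquad R=\lfloor\ell^{3/4}\rfloor .
$$

### 1. Replacing the field by its mean

Normalise the integrand of $I$ to a probability density, and let $m=\langle w\rangle$. Jensen's inequality and the second bound in (11) give

$$
y_b(m)\ge0,\qquad\sum_by_b(m)\le2\log\big\langle e^{\sum_by_b/2}\big\rangle\le C\ell^3, \tag{B1}
$$

where $b$ runs over the contacts that meet $D$.

The field $w-m$ vanishes outside $D$, so the linear version of (R) gives $\langle|w_i-m_i|\rangle\le C\ell^5$. Hence each $w_i$ has differential entropy at most $C\log\ell$. By subadditivity, the displacements on any set $W\subset D$ have entropy at most $C|W|\log\ell$.

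Let $A$ be the set of sites $x$ for which $P_x=x+\{0,\dots,\lambda\}^3$ lies in the cube of side $\ell-20$ concentric with the block. Write $\Psi_x=\Psi_{P_x}$. Let $F_x$ be the same quantity with the factors for contacts within $\partial P_x$ omitted. Prékopa's theorem [34] states that marginals of log-concave functions are log-concave. So $F_x$ and $\Psi_x$ are concave. By (11), both are at most $\lambda^3$.

Consider the sites $x\in A$ in one residue class modulo $\lambda$. The interiors of their cubes are disjoint, and no contact joins two of them. The rest of $D$ is a set $W$ with $|W|\le C\ell^3/\lambda$. The marginal density on $W$ is at most $I^{-1}\exp\sum_xF_x(w)$. Taking the average of its logarithm, and using concavity, we find

$$
\log I\le C|W|\log\ell+\sum_xF_x(m).
$$

Now sum over the $\lambda^3$ residue classes. Each contact lies within $\partial P_x$ for at most $C\lambda^2$ values of $x$. By (B1), replacing $F_x$ by $\Psi_x$ costs at most $C\lambda^2\ell^3$ in total. Hence

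$$
\sum_{x\in A}\Psi_x(m)\ge\lambda^3|D|\,[s_*-\epsilon/2-o(1)]. \tag{B2}
$$

### 2. Averaging along the layers

Let $T=\{0,\dots,R-1\}^2\times\{0\}$, and define

$$
\bar w(x)=R^{-2}\sum_{\tau\in T}m(x+\tau),\qquad A'=\{x:x+T\subset A\}.
$$

Translations by $\tau\in T$ preserve the packing. By concavity, $\Psi_x(\bar w)\ge R^{-2}\sum_\tau\Psi_{x+\tau}(m)$ for $x\in A'$.

Sum this over $A'$. Each term of (B2) appears with a weight in $[0,1]$, and this weight is one except at $O(R\ell^2)$ sites. Since $\Psi_x\le\lambda^3$,

$$
\sum_{x\in A'}\Psi_x(\bar w)\ge\lambda^3|D|\,[s_*-\epsilon/2-o(1)]. \tag{B3}
$$

### 3. Approximate periodicity

Divide each octahedron into eight tetrahedra at its centre. Assign to the centre the average of $m$ over the six vertices, and interpolate $m$ linearly on all tetrahedra. By infinitesimal rigidity, the symmetric gradient on each tile is at most $C$ times the sum of $|y_b(m)|$ over its edges. By (B1), its $L^{6/5}$ norm on the concentric cube of side $\ell-16$ is at most $C\ell^3$.

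Korn's inequality on a cube [35] provides an antisymmetric matrix $\omega$ such that

$$
\|\nabla m-\omega\|_{6/5}\le C\|\nabla m+\nabla m^{\mathsf T}\|_{6/5},
$$

where $C$ is independent of the size of the cube. Subtract this infinitesimal rotation from $m$, which does not affect (B3). Hölder's inequality then gives

$$
\sum_{\{i,j\}}|m_i-m_j|\le C\ell^{7/2}, \tag{B4}
$$

where the sum runs over contacts in the cube of side $\ell-20$.

For $j=1,2$, let $v_j(x')=\bar w(x'+\mathbf e_j)-\bar w(x')$. Let $\Delta_x$ be the larger of the oscillations of $v_1$ and $v_2$, taken over those $x'$ for which $x'$ and $x'+\mathbf e_j$ are in $P_x$.

The sum over $T$ telescopes in direction $j$. So the change in $v_j$ across a unit index step is $R^{-2}$ times a signed sum of $2R$ of the differences in (B4). Therefore

$$
\sum_{x\in A'}\Delta_x\le C\lambda^3\ell^{7/2}/R .
$$

The number of $x\in A'$ with $\Delta_x>\lambda^{-3}$ is thus at most $C\lambda^6\ell^{11/4}=o(\ell^3)$. These sites contribute at most $o(\lambda^3\ell^3)$ to (B3). Since $|A'|=|D|(1-o(1))$, for large $\ell$ there is an $x$ with

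$$
\Delta_x\le\lambda^{-3},\qquad\Psi_x(\bar w)\ge(s_*-\epsilon)\lambda^3 .
$$

Take $P=P_x$. For $j=1,2$, the difference $\bar w(x'+\lambda\mathbf e_j)-\bar w(x')$ is a sum of $\lambda$ values of $v_j$. It is therefore within $\lambda\Delta_x$ of a constant. For $j=3$, this difference changes by at most $\Delta_x$ under each unit step within the bottom face of $P$. It is therefore within $2\lambda\Delta_x$ of a constant. This proves (13). ∎

## References

1. A. P. Gast, C. K. Hall and W. B. Russel, J. Colloid Interface Sci. **96**, 251 (1983).
2. H. N. W. Lekkerkerker, W. C.-K. Poon, P. N. Pusey, A. Stroobants and P. B. Warren, Europhys. Lett. **20**, 559 (1992).
3. M. H. J. Hagen and D. Frenkel, J. Chem. Phys. **101**, 4093 (1994).
4. M. Dijkstra, J. M. Brader and R. Evans, J. Phys.: Condens. Matter **11**, 10079 (1999).
5. H. Kobayashi, P. B. Rohrbach, R. Scheichl, N. B. Wilding and R. L. Jack, "Correction of coarse-graining errors by a two-level method: application to the Asakura-Oosawa model," arXiv:1907.07912 (2019).
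6. T. Biben and J.-P. Hansen, Phys. Rev. Lett. **66**, 2215 (1991).
7. M. Dijkstra, R. van Roij and R. Evans, Phys. Rev. E **59**, 5744 (1999).
8. H. Kobayashi, P. B. Rohrbach, R. Scheichl, N. B. Wilding and R. L. Jack, Phys. Rev. E **104**, 044603 (2021).
9. G. Stell, J. Stat. Phys. **63**, 1203 (1991).
10. R. J. Baxter, J. Chem. Phys. **49**, 2770 (1968).
11. P. Bolhuis, M. Hagen and D. Frenkel, Phys. Rev. E **50**, 4880 (1994).
12. C. Vega, J. Chem. Phys. **108**, 3074 (1998).
13. R. P. Sear, arXiv:cond-mat/9805201 and arXiv:cond-mat/9810018 (1998).
14. P. Charbonneau and D. Frenkel, "Gas-solid coexistence of adhesive spheres," arXiv:cond-mat/0703378 (2007).
15. Y. Kallus and M. Holmes-Cerfon, "Free energy of singular sticky-sphere clusters," arXiv:1605.08678 (2016).
16. S. Jansen and D. Tsagkarogiannis, Ann. Henri Poincaré **21**, 45 (2020).
17. S. Jansen, J. Stat. Phys. **147**, 678 (2012).
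18. J. L. Lebowitz and O. Penrose, J. Math. Phys. **7**, 98 (1966).
19. J. L. Lebowitz, A. Mazel and E. Presutti, J. Stat. Phys. **94**, 955 (1999).
20. Q. He, I. Jauslin, J. Lebowitz and R. Peled, arXiv:2510.24825 (2025).
21. D. Dereudre and C. Renaud-Chan, arXiv:2602.11078 (2026).
22. T. C. Hales, Ann. Math. **162**, 1065 (2005).
23. J. Ginibre, Phys. Lett. A **24**, 223 (1967).
24. M. A. Miller and D. Frenkel, J. Chem. Phys. **121**, 535 (2004).
25. K. Schütte and B. L. van der Waerden, Math. Ann. **125**, 325 (1953).
26. G. Fejes Tóth, Period. Math. Hungar. **12**, 125 (1981).
27. G. Kertész, "Nine points on the hemisphere," Colloq. Math. Soc. J. Bolyai **63**, 189 (1994).
28. O. R. Musin, "The one-sided kissing number in four dimensions," arXiv:math/0511071 (2005).
29. T. C. Hales, "A proof of Fejes Tóth's conjecture on sphere packings with kissing number twelve," arXiv:1209.6043 (2012).
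30. K. Böröczky and L. Szabó, Acta Math. Hungar. **146**, 421 (2015).
31. Z. W. Salsburg and W. W. Wood, J. Chem. Phys. **37**, 798 (1962).
32. O. Penrose, in *Statistical Mechanics: Foundations and Applications*, edited by T. A. Bak (Benjamin, 1967).
33. D. Ruelle, *Statistical Mechanics: Rigorous Results* (Benjamin, 1969).
34. A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).
35. G. Acosta and R. G. Durán, *Divergence Operator and Related Inequalities* (Springer, 2017).
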